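\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}

\begin{document}
\title{\textbf{On the Finite Approximation of the Beta Process:\\
A Short Proof by Coupling}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In latent feature models, the beta process is often replaced by a measure with
$n$ independent beta distributed weights. We give a short proof that this measure
converges in distribution to the beta process. The proof splits the process into
$n$ independent pieces, keeps the largest atom of each piece, and enlarges that
atom so that its weight has the required law. It rests on one calculus inequality
and a comparison of means, and needs no Laplace transform and no limit theorem for
point processes. It also bounds the expected total variation error by a constant
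times $1/n$, which is the best possible order. The same inequality yields the
almost sure approximation of Al Labadi \& Zarepour (2014), in total variation
norm.
\end{abstract}

\section{Introduction}

The beta process originates in the work of Hjort (1990) on survival analysis. It
entered machine learning through Thibaux \& Jordan (2007), who identified it as
the mixing measure of the Indian buffet process of Griffiths \& Ghahramani (2006).
Because the process has infinitely many atoms, computations are often carried out
with the $n$-atom approximation of Paisley \& Carin (2009), whose weights are
i.i.d.\ beta variables.

Al Labadi \& Zarepour (2014, Theorem 2) proved that this approximation converges
in distribution to the beta process. They first obtain a Poisson limit for the
point process of atoms, and then sum the weights by a truncation argument. Paisley
\& Jordan (2016, Theorem 1) gave a shorter proof, the simplest known to us, by
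expanding a Laplace transform in a series of beta moments. A computation of this
kind already underlies Hjort's construction. Convergence theorems for wider
families of i.i.d.\ approximations are given by Lee et al.\ (2019) and Nguyen et
al.\ (2020).

The first aim of this paper is a simpler proof. We build the beta process and its
approximation together, in such a way that both lie above one and the same random
measure. Their distance is then at most a difference of total masses, and the
expectation of that difference is explicit. The second aim is to show that the
inequality behind this construction also proves the almost sure approximation in
Al Labadi \& Zarepour (2014, Theorem 3).

Section 2 recalls the beta process. Section 3 contains the main theorem and its
proof, and Section 4 treats the almost sure approximation. Section 5 compares the
argument with earlier ones and credits the ideas it borrows. Section 6 concludes.

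\section{The Beta Process}

Let $c>0$, and let $B_0$ be a finite continuous measure on $\mathbb{R}$ with total
mass $\gamma>0$. The beta process $B\sim BP(c,B_0)$ is the random measure
$B=\sum s\,\delta_\omega$, where the sum runs over the points $(s,\omega)$ of a
Poisson process on $(0,1)\times\mathbb{R}$ with mean measure
\[
\nu(ds,d\omega)=c\,s^{-1}(1-s)^{c-1}\,ds\,B_0(d\omega).
\]
We call $s$ the \emph{weight} and $\omega$ the \emph{location} of a point. The
expected number of weights above $x$ is
\[
\mu(x)=c\gamma\int_x^1 s^{-1}(1-s)^{c-1}\,ds,\qquad 0<x\le 1.
\]
This function decreases continuously and strictly from $\infty$ to $0$. It is
$O(\log(1/x))$ as $x\downarrow0$, so
\[
\kappa:=\int_0^1\mu(x)^2\,dx<\infty .
\]

We use three basic properties of Poisson processes (Kingman, 1993).
\emph{Superposition:} a union of independent Poisson processes is Poisson, and the
mean measures add. \emph{Marking:} a Poisson process with mean measure
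$\rho\times Q$, where $Q$ is a probability measure, is obtained by attaching
i.i.d.\ marks with law $Q$ to an independent Poisson process with mean measure
$\rho$. \emph{The mean formula:} the sum of a function $g\ge0$ over the points has
expectation equal to the integral of $g$ against the mean measure. The last
property and Fubini's theorem give
\begin{equation}\label{mean}
E[B(\mathbb{R})]=c\gamma\int_0^1(1-s)^{c-1}\,ds=\gamma=\int_0^1\mu(x)\,dx .
\end{equation}

For a finite signed measure $\xi$, we write $\|\xi\|=\sup_{|f|\le1}|\int f\,d\xi|$
for its total variation norm. Appendix A recalls how this norm controls
convergence in distribution.

\section{Finite Dimensional Approximation of the Beta Process}

The last assertion of the following theorem is Theorem 2 of Al Labadi \& Zarepour
(2014).

\begin{theorem}\label{main}
For an integer $n>\gamma$, let $B_n=\sum_{i=1}^n p_{i,n}\delta_{\omega_i}$, where
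\[
p_{i,n}\sim Beta\left(\frac{c\gamma}{n},\,c\left(1-\frac{\gamma}{n}\right)\right),
\qquad \omega_i\sim B_0/\gamma ,
\]
and all $2n$ variables are independent. Then $B_n$ and $B\sim BP(c,B_0)$ can be
constructed on one probability space so that
\[
E\|B_n-B\|\le\frac{\kappa}{n}.
\]
In particular, $B_n\overset{d}\to B$ as $n\to\infty$.
\end{theorem}

\begin{proof}
Put $a=c\gamma/n$, and let $F$ be the $Beta(a,c-a)$ distribution function.

\medskip\noindent\textbf{Part I: The construction.}
Form $B$ from the union of $n$ independent Poisson processes, each with mean
measure $\nu/n$. Let $(M_i,\omega_i)$ be the point of largest weight in the $i$th
process. These pairs are i.i.d., and by marking, $\omega_i\sim B_0/\gamma$ is
independent of $M_i$. The number of weights above $x$ in one process is Poisson
with mean $\mu(x)/n$, so $M_i$ has the continuous distribution function
$G(x)=e^{-\mu(x)/n}$. Hence $G(M_i)$ is uniform, and
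\[
p_{i,n}=F^{-1}(G(M_i)),\qquad B_n=\sum_{i=1}^n p_{i,n}\delta_{\omega_i}
\]
have the laws required in the theorem.

\medskip\noindent\textbf{Part II: The weights are enlarged.}
Since $(1-s)^c\le1$, for $0<x<1$ we have
\[
\int_0^x s^{a-1}(1-s)^{c-a-1}\,ds\le\int_0^x s^{a-1}(1-s)^{-a-1}\,ds
=\frac1a\left(\frac{x}{1-x}\right)^{a}.
\]
Therefore
\[
\frac{F'(x)}{F(x)}
=\frac{x^{a-1}(1-x)^{c-a-1}}{\int_0^x s^{a-1}(1-s)^{c-a-1}\,ds}
\ge a\,x^{-1}(1-x)^{c-1}.
\]
Integrating from $x$ to $1$ gives $-\log F(x)\ge\mu(x)/n$, that is,
\begin{equation}\label{dom}
F(x)\le G(x).
\end{equation}
It follows that $p_{i,n}\ge M_i$.

\medskip\noindent\textbf{Part III: The means.}
The measure $C_n=\sum_{i=1}^nM_i\delta_{\omega_i}$ lies below $B$ by construction,
and below $B_n$ by Part II. Thus
$\|B_n-B\|\le (B_n-C_n)(\mathbb{R})+(B-C_n)(\mathbb{R})$. Now
$E[B_n(\mathbb{R})]=na/c=\gamma=E[B(\mathbb{R})]$, while $1-e^{-y}\ge y-y^2/2$ and
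(\ref{mean}) give
\begin{equation}\label{core}
E[C_n(\mathbb{R})]=n\int_0^1\left(1-e^{-\mu(x)/n}\right)dx
\ge\gamma-\frac{\kappa}{2n}.
\end{equation}
Hence $E\|B_n-B\|\le\kappa/n$. The law of $B$ does not depend on $n$, so
$B_n\overset{d}\to B$.
\end{proof}

The next proposition is not needed for convergence. It makes the constant explicit
and shows that no other construction can improve the order $1/n$.

\begin{proposition}\label{sharp}
We have $\kappa\le(1+2c\log2)\gamma^2$. Moreover, every joint construction of
$B_n$ and $B$ satisfies
\[
E\|B_n-B\|\ge\frac{c}{c+1}\,\frac{\gamma^2}{n}.
\]
\end{proposition}

\begin{proof}
Write $\mu(x)^2=-2\int_x^1\mu(t)\mu'(t)\,dt$, apply Fubini's theorem twice, and
expand $s^{-1}=\sum_{k\ge0}(1-s)^k$. This gives
\begin{align*}
\kappa=2c\gamma\int_0^1(1-t)^{c-1}\mu(t)\,dt
&=2c\gamma^2\int_0^1\frac{(1-s)^{c-1}-(1-s)^{2c-1}}{s}\,ds\\
&=2c\gamma^2\sum_{k=0}^\infty\left(\frac1{k+c}-\frac1{k+2c}\right).
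\end{align*}
The first term of the series is $1/(2c)$. The terms decrease, so the others sum to
at most $\int_0^\infty\{(t+c)^{-1}-(t+2c)^{-1}\}\,dt=\log2$.

For the lower bound, let $\Phi(\xi)$ be the sum of $s(1-s)$ over the masses $s$ of
the atoms of $\xi$. Since $B_0$ is continuous, the locations in $B_n$ are a.s.\
distinct, as are those in $B$, so all atom masses lie in $[0,1]$. The function
$s(1-s)$ is $1$-Lipschitz there and vanishes at $0$. Hence
$|\Phi(B)-\Phi(B_n)|\le\|B_n-B\|$. Finally, with $a=c\gamma/n$,
\[
E[\Phi(B)]-E[\Phi(B_n)]=\frac{c\gamma}{c+1}-\frac{na(c-a)}{c(c+1)}
=\frac{c\gamma^2}{(c+1)n}.\qedhere
\]
\end{proof}

\section{Almost Sure Approximation of the Beta Process}

Let $\Gamma_i=E_1+\cdots+E_i$, where the $E_i$ are i.i.d.\ exponential with mean
$1$, and let $(\omega_i)_{i\ge1}$ be an independent i.i.d.\ sequence with law
$B_0/\gamma$. In this section
\[
B=\sum_{i=1}^\infty\mu^{-1}(\Gamma_i)\,\delta_{\omega_i}
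\]
is the Ferguson \& Klass (1972) series for the beta process. Let
$\mu_n(x)=P(p_{1,n}>x)$. Following a construction of Zarepour \& Al Labadi (2012)
for the Dirichlet process, Al Labadi \& Zarepour (2014) proposed the approximation
\[
\widetilde B_n=\sum_{i=1}^n
\mu_n^{-1}\left(\frac{\Gamma_i}{\Gamma_{n+1}}\right)\delta_{\omega_i}.
\]
Their Theorem 3 states that $\widetilde B_n\to B$ vaguely, almost surely.
Inequality (\ref{dom}) gives convergence in norm.

\begin{theorem}\label{as}
As $n\to\infty$, $\|\widetilde B_n-B\|\to0$ almost surely.
\end{theorem}

\begin{proof}
Let $h=\mu^{-1}$. Let $h_n(t)=\mu_n^{-1}(t/n)$ for $0<t<n$, and $h_n(t)=0$ for
$t\ge n$. These functions are nonincreasing. With $\theta_n=n/\Gamma_{n+1}$, we
have $h_n(\theta_n\Gamma_i)=0$ for $i>n$, so
\begin{equation}\label{sum}
\|\widetilde B_n-B\|\le\sum_{i=1}^\infty|h_n(\theta_n\Gamma_i)-h(\Gamma_i)|.
\end{equation}
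By (\ref{dom}), $n\mu_n\ge n(1-e^{-\mu/n})$, and clearly $\mu\ge n(1-e^{-\mu/n})$.
Both $n\mu_n$ and $\mu$ have integral $\gamma$. Thus (\ref{core}) yields
\begin{equation}\label{L1}
\int_0^\infty|h_n(t)-h(t)|\,dt=\int_0^1|n\mu_n(x)-\mu(x)|\,dx\le\frac\kappa n,
\end{equation}
where the two integrals are equal because they measure the area between the same
two curves. In the same way, $\int_0^\infty h(t)\,dt=\gamma$.

Fix an outcome for which $\Gamma_1>0$ and $\Gamma_i/i\to1$. Such outcomes have
probability one, and for them $\theta_n\to1$. Take $t=\Gamma_i$ and
$0<\epsilon<t/2$. For large $n$ we have $|\theta_nt-t|<\epsilon$. Averaging $h_n$
over $[t+\epsilon,t+2\epsilon]$ and over $[t-2\epsilon,t-\epsilon]$, and using
(\ref{L1}), we get
\[
h(t+2\epsilon)-\frac{\kappa}{n\epsilon}\le h_n(\theta_nt)
\le h(t-2\epsilon)+\frac{\kappa}{n\epsilon}.
\]
As $h$ is continuous, each term of (\ref{sum}) tends to $0$.

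Next, there is a $\delta>0$ such that $\Gamma_i\ge\delta i$ and
$\theta_n\Gamma_i\ge\delta i$ for all $i$ and $n$. By monotonicity and (\ref{L1}),
the terms of (\ref{sum}) with $i>k$ add up to at most
\[
\sum_{i>k}\{h_n(\delta i)+h(\delta i)\}
\le\frac1\delta\left(\frac\kappa n+2\int_{\delta k}^\infty h(t)\,dt\right).
\]
Letting $n\to\infty$ and then $k\to\infty$ finishes the proof.
\end{proof}

\section{Comparison with Other Proofs}

The proof of Al Labadi \& Zarepour (2014) uses asymptotics of the beta normalizing
constant, a convergence criterion for point processes, the Ferguson \& Klass
series, the continuous mapping theorem, and a double limit to remove the small
weights. The transform proof of Paisley \& Jordan (2016) is much shorter. It
expands the transform of one weight in a moment series, isolates the term of order
$1/n$ with a remainder bound for the whole series, resums that term as an integral
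against $\nu$, and takes the limit of an $n$th power. It then relies on the Laplace
functional of a Poisson process and on the continuity theorem for Laplace
transforms.

The proof of Theorem \ref{main} needs none of these steps. It works at a fixed $n$,
and the normalizing constant never appears because it cancels in $F'/F$. The small
weights need no separate treatment, since their total contribution is accounted for
by the equality of the two means. The conclusion is also stronger, as neither of
those proofs states a rate. Nguyen et al.\ (2020) do give error bounds for i.i.d.\
approximations, but for a different quantity, namely the marginal law of finitely
many observations.

The ingredients of our argument have earlier sources. Coupling each of $n$
independent terms with its own Poisson component is a classical device of Poisson
approximation (Le Cam, 1960). Kingman (1975) obtained finite approximations by
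cutting a subordinator into $n$ pieces, and Wang \& Carin (2012) used
superpositions to compute $L_1$ truncation errors for the beta process. When $c=1$,
we have $G(x)=x^{\gamma/n}$, so $C_n$ is the finite model of Griffiths \&
Ghahramani (2006), whose ordered weights were studied by Teh et al.\ (2007). The
passage from $F'/F\ge G'/G$ to $F\le G$ is the standard fact that the reversed
hazard rate order implies the stochastic order (Shaked \& Shanthikumar, 2007). The
$L_1$ distance between tail functions, which appears in (\ref{L1}), was used to
compare completely random measures by Catalano et al.\ (2020). What we have not
seen before is the domination (\ref{dom}) for general $c$, and its use with the
equality of means to prove Theorem \ref{main}.

\section{Conclusions}

The approximation of Paisley \& Carin (2009) can be obtained from the beta process
by deleting all but the largest atom in each of $n$ pieces and enlarging the atoms
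that remain. The expected mass added equals the expected mass deleted, which is at
most $\kappa/(2n)$. This proves convergence in distribution with the optimal order
of error, and the same estimate gives the almost sure approximation in total
variation norm.

\appendix
\section{Convergence of Random Measures}

For completeness, we spell out the last sentence of the proof of Theorem
\ref{main}. Weak convergence of finite measures on $\mathbb{R}$ is metrized by
\[
d(\xi,\eta)=\sup\left\{\left|\int f\,d\xi-\int f\,d\eta\right|:\
|f|\le1,\ f\text{ is $1$-Lipschitz}\right\}\le\|\xi-\eta\|
\]
(Bogachev, 2007, Section 8.3). By definition, $B_n\overset{d}\to B$ if
$E[\Psi(B_n)]\to E[\Psi(B)]$ for all bounded continuous $\Psi$, and it suffices to
check uniformly continuous $\Psi$ (Billingsley, 1999, Theorem 2.1). For such a
$\Psi$ and any $\epsilon>0$, there is an $L$ with
$|\Psi(\xi)-\Psi(\eta)|\le\epsilon+L\,d(\xi,\eta)$. Hence
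\[
|E[\Psi(B_n)]-E[\Psi(B)]|\le\epsilon+L\kappa/n ,
\]
which gives convergence in distribution for the weak topology. Every vaguely
continuous $\Psi$ is weakly continuous, so the convergence also holds for the vague
topology used by Al Labadi \& Zarepour (2014).

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{0pt}}
\item Al Labadi, L. \& Zarepour, M. (2014). On approximations of the beta process
in latent feature models. arXiv:1411.3434.
\item Billingsley, P. (1999). \emph{Convergence of Probability Measures}, 2nd ed.
Wiley.
\item Bogachev, V. I. (2007). \emph{Measure Theory}, Vol.\ II. Springer.
\item Catalano, M., Lijoi, A. \& Pr\"unster, I. (2020). Approximation of Bayesian
models for time-to-event data. \emph{Electronic Journal of Statistics}, 14,
3366--3395.
\item Ferguson, T. S. \& Klass, M. J. (1972). A representation of independent
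increment processes without Gaussian components. \emph{Annals of Mathematical
Statistics}, 43, 1634--1643.
\item Griffiths, T. L. \& Ghahramani, Z. (2006). Infinite latent feature models and
the Indian buffet process. \emph{Advances in Neural Information Processing
Systems}, 18.
\item Hjort, N. L. (1990). Nonparametric Bayes estimators based on beta processes
in models for life history data. \emph{Annals of Statistics}, 18, 1259--1294.
\item Kingman, J. F. C. (1975). Random discrete distributions. \emph{Journal of the
Royal Statistical Society, Series B}, 37, 1--15.
\item Kingman, J. F. C. (1993). \emph{Poisson Processes}. Oxford University Press.
\item Le Cam, L. (1960). An approximation theorem for the Poisson binomial
distribution. \emph{Pacific Journal of Mathematics}, 10, 1181--1197.
\item Lee, J., Miscouridou, X. \& Caron, F. (2019). A unified construction for
series representations and finite approximations of completely random measures.
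arXiv:1905.10733.
\item Nguyen, T. D., Huggins, J., Masoero, L., Mackey, L. \& Broderick, T. (2020).
Independent finite approximations for Bayesian nonparametric inference.
arXiv:2009.10780.
\item Paisley, J. \& Carin, L. (2009). Nonparametric factor analysis with beta
process priors. \emph{International Conference on Machine Learning}.
\item Paisley, J. \& Jordan, M. I. (2016). A constructive definition of the beta
process. arXiv:1604.00685.
\item Shaked, M. \& Shanthikumar, J. G. (2007). \emph{Stochastic Orders}. Springer.
\item Teh, Y. W., G\"or\"ur, D. \& Ghahramani, Z. (2007). Stick-breaking
construction for the Indian buffet process. \emph{International Conference on
Artificial Intelligence and Statistics}.
\item Thibaux, R. \& Jordan, M. I. (2007). Hierarchical beta processes and the
Indian buffet process. \emph{International Conference on Artificial Intelligence
and Statistics}.
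\item Wang, Y. \& Carin, L. (2012). L\'evy measure decompositions for the beta and
gamma processes. arXiv:1206.4615.
\item Zarepour, M. \& Al Labadi, L. (2012). On a rapid simulation of the Dirichlet
process. \emph{Statistics \& Probability Letters}, 82, 916--924.
\end{list}

\end{document}
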